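\documentclass[11pt, a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{charter}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks, linkcolor=red, citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\opt}{\mathsf{opt}}
\newcommand{\fopt}{\mathsf{fopt}}
\newcommand{\alg}{\mathsf{alg}}

\title{A Simpler Optimal Budget-Feasible Mechanism\\ for Additive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Gravin, Jin, Lu, and Zhang that an additive buyer has a universally truthful, budget-feasible $2$-approximation mechanism. As in their result, the budget is respected in every realization, and the benchmark is the fractional optimum over the individually affordable items. We keep their pruning stage and replace their lottery: we fix prices that sum to the budget and shift them all by one uniform random number. A single formula then gives every item's probability of winning, and the expected value is exactly half of a dual bound on the optimum. We also shorten their deterministic $3$-approximation for the same benchmark.
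\end{abstract}

\section{Introduction}
\label{sec:intro}

A buyer with a budget $B$ faces $n$ agents, each of whom sells one indivisible item. Item $i$ is worth a known amount $v_i$ to the buyer, and these values add up. Its cost $c_i$ is known only to its owner. A buyer who knew the costs would solve a \textsf{Knapsack} problem. Budget-feasible mechanism design, introduced by Singer~\cite{S10}, asks how much of that optimum can be secured when the payments must both induce truthful reports and fit in the budget.

Singer obtained the approximation ratio $5$. Chen et al.~\cite{CGL11} lowered it to $2+\sqrt{2}$ for deterministic mechanisms and to $3$ for randomized ones. They also proved that no universally truthful budget-feasible mechanism has a ratio below $2$~\cite[Theorem~4.2]{CGL11}. Gravin et al.~\cite{GJLZ20} matched this bound with a randomized $2$-approximation, which is the main theorem of their paper.

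\vspace{.1in}
\noindent
{\bf Fractional Knapsack.}
That theorem holds even when the benchmark may buy fractions of the items that cost at most $B$. For this stronger benchmark, Gravin et al.\ also showed that the best deterministic ratio is exactly $3$. We use the same benchmark throughout.

\vspace{.1in}
\noindent
{\bf Our Results.}
We prove the $2$-approximation theorem from scratch and at full strength (Theorem~\ref{thm:rdm}). The guarantee is that of~\cite{GJLZ20}. Our contribution is a different lottery over prices, which removes most of the analysis.

Both mechanisms start by pruning the items whose cost per unit of value is high. The lottery of~\cite{GJLZ20} then mixes two fixed price vectors and a continuous distribution, with three weights that depend on the instance. Its analysis checks that these weights are probabilities and derives an identity relating them to the budget. It then bounds the winning probability separately for the most valuable item and for the others, with two cost ranges in each bound. Our lottery has no weights to choose, and one equality covers all remaining items and all their costs. We also obtain the bound on the optimum from a line of weak duality, so the greedy structure of the fractional solution is never needed.

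As a by-product, we show that the deterministic $3$-approximation needs only one pricing rule (Theorem~\ref{thm:dtm}), where~\cite{GJLZ20} branches on three ranges of values. The main proof consists of Sections~\ref{sec:pruning} and~\ref{sec:rdm} and does not use this by-product.

\vspace{.1in}
\noindent
{\bf Intuition behind the proof.}
Pruning leaves a set $S$ of items, each with a price cap $w_i \ge c_i$ proportional to its value. If value is measured in units of these caps, the optimum is at most $B + \sum_{i \in S} (w_i - c_i)$. Take \emph{any} base prices $a_i \in [0, w_i]$ that sum to $B$, and add to $a_i$ a noise term uniform on $[-w_i, w_i]$. Item $i$ then contributes exactly $\frac{1}{2}(a_i + w_i - c_i)$ in expectation, and these terms sum to half of the bound.

It remains to correlate the noise terms so that the budget is never exceeded. Pruning splits $S$ into two parts, each affordable at its caps. We start the heavier part at its caps and move the two parts in opposite directions. When the heavier part moves down, it saves at least as much as the lighter part spends. When it moves up, the increase need not be paid, because its items already accept their caps.

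\subsection{Related Work}
\label{sec:related}

The closest work is~\cite{GJLZ20}, and much of our framework is taken from it: the two-stage design, the pruning criterion, the split into one item and the rest, and the bound on the optimum. Our two lemmas are versions of their first two lemmas, with shorter proofs. Their lottery also has a uniform component, and our base prices are one of its two fixed vectors. The winning probabilities that we attain exactly are the linear lower bounds that they prove for their lottery.

Amanatidis et al.~\cite{AKMST23} reuse the pruning stage for divisible agents and take these linear expressions as the fractions to be bought. If those fractions are read as probabilities, the budget is controlled only in expectation, whereas here it must hold in every realization.

We present pruning as a descending clock, and our truthfulness argument is the standard one for clock auctions; see Milgrom and Segal~\cite{MS20}. Balkanski et al.~\cite{BGGST22} already observed that the mechanisms of~\cite{GJLZ20} can be run in this format.

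In neighboring models, Anari et al.~\cite{AGN14} found the tight ratio $\frac{e}{e-1}$ for an additive buyer in a large market. Bei et al.~\cite{BCGL17} used random posted prices for subadditive buyers. For recent progress on submodular buyers, see Han and Lu~\cite{HL26}.

\section{Preliminaries}
\label{sec:prelim}

The budget $B > 0$ and the values $v_1, \dots, v_n > 0$ are public, and the costs $c_1, \dots, c_n \ge 0$ are private. We identify each agent with its item, and write $y(A) = \sum_{i \in A} y_i$ for a vector $y$ and a set $A$ of items. A deterministic mechanism receives bids $b_i \ge 0$, selects a set $W$ of winners, and pays $p_i$ to each $i \in W$. A winner has utility $p_i - c_i$. A loser is paid nothing and has utility $0$. We require three properties.
\begin{itemize}
    \item {\em Individual rationality}: $p_i \ge b_i$ for all bids and all $i \in W$.
    \item {\em Budget feasibility}: $p(W) \le B$ for all bids.
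    \item {\em Truthfulness}: whatever the others bid, $b_i = c_i$ maximizes the utility of agent $i$.
\end{itemize}
A randomized mechanism is a distribution over deterministic mechanisms that each have all three properties. Such a mechanism is called {\em universally truthful}. We let $\alg$ be the expectation of $v(W)$ under truthful bidding.

No mechanism can buy an item that costs more than $B$, so, as in~\cite{GJLZ20}, the benchmark ignores such items. With $N = \{i \mid c_i \le B\}$, it is
\[
    \tag{\textsf{Fractional Knapsack}}
    \fopt = \max \Big\{ \sum_{i \in N} v_i x_i ~\Big|~ x \in [0,1]^N, ~ \sum_{i \in N} c_i x_i \le B \Big\}.
\]
A mechanism is an {\em $\alpha$-approximation} if $\fopt \le \alpha \cdot \alg$ on every instance. The integral optimum $\opt$ is at most $\fopt$, so the same ratio then holds against $\opt$.

\section{First Stage: Pruning}
\label{sec:pruning}

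We lower a common price $z$ per unit of value until the remaining items split into two affordable parts, one of which is a single item. For a nonempty set $S$, let
\[
    h(S) = \min_{j \in S} \, \max \{ v_j, ~ v(S \setminus \{j\}) \}.
\]
Such a split exists exactly when $z \cdot h(S) \le B$. Note that $v_i \le h(S) \le v(S)$ for all $i \in S$.

\begin{figure}[htbp]
    \centering
    \fbox{\begin{minipage}{0.9\textwidth}
    \underline{\sc Pruning}
    \begin{enumerate}
        \item Let $S \gets \{i \mid b_i \le B\}$ and $z \gets B / \min_i v_i$. If $S$ is empty, buy nothing and halt.
        \item While $z \cdot h(S) > B$:
        \begin{enumerate}
            \item If $b_k = z v_k$ for some $k \in S$, discard the lowest-indexed such $k$ from $S$.
            \item Otherwise, lower $z$ until $z \cdot h(S) = B$ or $b_k = z v_k$ for some $k \in S$.
        \end{enumerate}
        \item Return $(z, S)$.
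    \end{enumerate}
    \end{minipage}}
    \caption{The pruning stage of~\cite{GJLZ20}, written as a descending clock.}
    \label{fig:pruning}
\end{figure}

The price $z$ stays positive. A last item $k$ is never discarded, since inside the loop it has $z v_k > B \ge b_k$. Each decrease of $z$ is followed by a discard or by termination, so the loop runs at most $2n$ times.

Given the output $(z, S)$, define the {\em cap} of item $i$ as $w_i = z v_i$. Let $i^*$ be the lowest-indexed item attaining the minimum in $h(S)$, and let $T = S \setminus \{i^*\}$. The second stage will offer a price $p_i$ to each $i \in S$. The item accepts if $b_i \le p_i$, in which case it wins and is paid $p_i$. All other items lose. In particular, a negative offer is always refused.

\begin{lemma}[Composability]
\label{lem:compose}
Suppose that each offer $p_i$ is at most $w_i$ and is determined by $(z, S)$ and the bids of the items other than $i$. Then the two-stage mechanism is individually rational and truthful.
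\end{lemma}

\begin{proof}
Winners are paid at least their bids. Fix all bids except $b_i$, and consider the run with $b_i = 0$. Item $i$ survives this run and receives an offer $p_i \le z v_i \le B$, where $z$ is the final price.

With a bid $b_i > B$, item $i$ loses. With a bid $b_i \le B$, the run is unchanged up to the moment, if any, at which $i$ is discarded. So either $i$ survives and is offered the same $p_i$, or it is discarded at some price $z' \ge z$, and then $b_i = z' v_i \ge p_i$. Hence $i$ wins if $b_i < p_i$, loses if $b_i > p_i$, and is paid $p_i$ whenever it wins. Bidding $c_i$ earns $\max\{0, p_i - c_i\}$, and no bid earns more.
\end{proof}

\begin{lemma}[Pruning]
\label{lem:pruning}
The output of {\sc Pruning} has the following properties.
\begin{enumerate}[label=(\alph*)]
    \item $b_i \le w_i$ for each $i \in S$, and $b_i \ge w_i$ for each item $i$ discarded in the loop.
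    \item $\max\{w_{i^*}, ~ w(T)\} \le B \le w(S)$.
    \item Under truthful bidding, $z \cdot \fopt \le B + w(S) - c(S)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf Property (a).}
For $i \in S$, the quantity $z v_i$ starts at or above $B \ge b_i$ and is never lowered past $b_i$ while $i$ remains. An item is discarded at equality, and $z$ never rises afterwards.

{\bf Property (b).}
The first inequality is the stopping condition. For the second, we check that $z \cdot v(S) \ge B$ throughout. This is clear at the start. After Step~(2b), we have $z \cdot v(S) \ge z \cdot h(S) \ge B$. When Step~(2a) is about to discard $k$, we have
\[
    B < z \cdot h(S) \le \max\{ z v_k, ~ z \cdot v(S \setminus \{k\}) \}.
\]
Since $z v_k = b_k \le B$, it follows that $z \cdot v(S \setminus \{k\}) > B$.

{\bf Property (c).}
By (a), $w_i - c_i$ is nonnegative on $S$ and nonpositive on $N \setminus S$. So every feasible fractional solution $x$ satisfies
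\[
    z \sum_{i \in N} v_i x_i
    = \sum_{i \in N} c_i x_i + \sum_{i \in N} (w_i - c_i) x_i
    \le B + \sum_{i \in S} (w_i - c_i). \qedhere
\]
\end{proof}

If {\sc Pruning} halts in Step~(1) under truthful bidding, then $\fopt = 0$. We ignore this trivial case from now on.

\section{Deterministic Mechanism}
\label{sec:det}

The deterministic mechanism makes its first offer to $i^*$. The price is chosen so that a refusal certifies that $T$ alone is a $3$-approximation.

\begin{figure}[htbp]
    \centering
    \fbox{\begin{minipage}{0.9\textwidth}
    \underline{\sc Test-Price}
    \begin{enumerate}
        \setcounter{enumi}{-1}
        \item Run {\sc Pruning}.
        \item Offer $p_{i^*} = \min\{ w_{i^*}, ~ B + w_{i^*} - 2 w(T) \}$ to item $i^*$.
        \item Offer $\theta w_i$ to each $i \in T$, where $\theta$ is the largest number in $[0,1]$ such that $\theta \cdot w(T)$ is at most the unspent budget.
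    \end{enumerate}
    \end{minipage}}
    \caption{A deterministic mechanism with ratio $3$.}
    \label{fig:det}
\end{figure}

\begin{theorem}
\label{thm:dtm}
For an additive buyer, {\sc Test-Price} is truthful, individually rational, and budget-feasible, and it satisfies $\fopt \le 3 \cdot \alg$.
\end{theorem}

\begin{proof}
We have $p_{i^*} \le w_{i^*} \le B$, so $\theta$ exists and the budget is respected. Lemma~\ref{lem:compose} gives truthfulness and individual rationality. Assume truthful bids and let $D = B + \sum_{i \in S} (w_i - c_i)$. By Lemma~\ref{lem:pruning}~(c), it suffices to show $D \le 3 w(W)$. We use parts (a) and (b) of that lemma.
\begin{itemize}
    \item {\tt [Item $i^*$ refuses].}
    Then $\theta = 1$ and $W = T$. Since $p_{i^*} < c_{i^*} \le w_{i^*}$, the offer was $B + w_{i^*} - 2 w(T)$. Thus $B + w_{i^*} - c_{i^*} < 2 w(T)$, and $D < 3 w(T)$.

    \item {\tt [Item $i^*$ accepts].}
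    If $\theta = 1$, then $W = S$ and $D \le 2 w(S)$. Otherwise $\theta \cdot w(T) = B - p_{i^*}$. Each loser $i \in T$ has $w_i - c_i < (1 - \theta) w_i$, so
    \[
        D - w(W) \le B + (1 - \theta) w(T) = p_{i^*} + w(T) \le B + w_{i^*} - w(T) \le 2 w_{i^*}.
    \]
    As $i^* \in W$, we again get $D \le 3 w(W)$. \qedhere
\end{itemize}
\end{proof}

\section{Main Result: Randomized Mechanism}
\label{sec:rdm}

Name the two parts $\{i^*\}$ and $T$ as $H$ (heavy) and $L$ (light) so that $w(H) \ge w(L)$, taking $H = \{i^*\}$ in a tie. The base prices give $H$ its caps and share the rest of the budget proportionally within $L$.

\begin{figure}[htbp]
    \centering
    \fbox{\begin{minipage}{0.9\textwidth}
    \underline{\sc Random-Shift}
    \begin{enumerate}
        \setcounter{enumi}{-1}
        \item Draw $t$ uniformly from $[-1, 1]$, and run {\sc Pruning}.
        \item Let $a_i = w_i$ for $i \in H$, and $a_i = \frac{B - w(H)}{w(L)} \cdot w_i$ for $i \in L$.
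        \item Offer $\min\{w_i, ~ a_i - t w_i\}$ to each $i \in H$, and $\min\{w_i, ~ a_i + t w_i\}$ to each $i \in L$.
    \end{enumerate}
    \end{minipage}}
    \caption{A randomized mechanism with ratio $2$.}
    \label{fig:rdm}
\end{figure}

Lemma~\ref{lem:pruning}~(b) says that $0 \le B - w(H) \le w(L)$. In particular, $w(H) = B$ if $L$ is empty. So in all cases
\begin{equation}
    \label{eq:base}
    a(S) = B \qquad \text{and} \qquad 0 \le a_i \le w_i \quad \text{for each } i \in S.
\end{equation}

\begin{theorem}
\label{thm:rdm}
For an additive buyer, {\sc Random-Shift} is universally truthful, is individually rational and budget-feasible in every realization, and satisfies $\fopt \le 2 \cdot \alg$.
\end{theorem}

\begin{proof}
For each fixed $t$, Lemma~\ref{lem:compose} gives truthfulness and individual rationality.

\vspace{.1in}
\noindent
{\tt [Budget].}
If $t \le 0$, no item is offered more than its base price, so the payments total at most $a(S) = B$. If $t > 0$, the offers are nonnegative and sum to at most $B - t \cdot w(H) + t \cdot w(L) \le B$.

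\vspace{.1in}
\noindent
{\tt [Value].}
Assume truthful bids and let $i \in S$. Since $c_i \le w_i$ by Lemma~\ref{lem:pruning}~(a), item $i$ wins exactly when its shifted price $a_i \pm t w_i$ is at least $c_i$. With either sign, this price is uniform on $[a_i - w_i, ~ a_i + w_i]$. By~\eqref{eq:base}, this interval contains $[0, w_i]$, and hence contains $c_i$. Therefore
\[
    \Pr[i \in W] = \frac{a_i + w_i - c_i}{2 w_i}.
\]
Summing over $S$ and applying~\eqref{eq:base} and Lemma~\ref{lem:pruning}~(c), we obtain
\[
    2 z \cdot \alg = \sum_{i \in S} 2 w_i \cdot \Pr[i \in W] = B + w(S) - c(S) \ge z \cdot \fopt. \qedhere
\]
\end{proof}

By the lower bound of Chen et al.\ quoted in Section~\ref{sec:intro}, no universally truthful mechanism improves on the ratio $2$, even against $\opt$.

\section{Conclusion and Open Question}
\label{sec:open}

The proof of Theorem~\ref{thm:rdm} separates the two demands on the lottery. The value depends only on the distribution of each price by itself, and symmetric uniform noise gives the ratio $2$ around any base prices satisfying~\eqref{eq:base}. The choice of base prices and signs is then free to serve the budget. Unlike the prices of~\cite{GJLZ20}, ours may sum to less than $B$. This can lose value on individual instances, but it loses nothing in the worst case.

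Our arguments use the optimum only through its fractional relaxation, for which the deterministic ratio $3$ is tight~\cite{GJLZ20}. They therefore do not address the question, raised in~\cite{GJLZ20}, of where in $[1 + \sqrt{2}, \, 3]$ the best deterministic ratio against the integral optimum lies.

\begin{thebibliography}{AKM$^+$23}

\bibitem[AGN14]{AGN14}
Nima Anari, Gagan Goel, and Afshin Nikzad.
\newblock Mechanism design for crowdsourcing: An optimal $1-1/e$ competitive budget-feasible mechanism for large markets.
\newblock In {\em FOCS}, pages 266--275, 2014.

\bibitem[AKM$^+$23]{AKMST23}
Georgios Amanatidis, Sophie Klumper, Evangelos Markakis, Guido Sch{\"a}fer, and Artem Tsikiridis.
\newblock Partial allocations in budget-feasible mechanism design: Bridging multiple levels of service and divisible agents.
\newblock In {\em WINE}, 2023. arXiv:2307.07385.

\bibitem[BCGL17]{BCGL17}
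Xiaohui Bei, Ning Chen, Nick Gravin, and Pinyan Lu.
\newblock Worst-case mechanism design via Bayesian analysis.
\newblock {\em SIAM J. Comput.}, 46(4):1428--1448, 2017.

\bibitem[BGG$^+$22]{BGGST22}
Eric Balkanski, Pranav Garimidi, Vasilis Gkatzelis, Daniel Schoepflin, and Xizhi Tan.
\newblock Deterministic budget-feasible clock auctions.
\newblock In {\em SODA}, pages 2940--2963, 2022. arXiv:2107.09239.

\bibitem[CGL11]{CGL11}
Ning Chen, Nick Gravin, and Pinyan Lu.
\newblock On the approximability of budget feasible mechanisms.
\newblock In {\em SODA}, pages 685--699, 2011. arXiv:1007.3801.

\bibitem[GJLZ20]{GJLZ20}
Nick Gravin, Yaonan Jin, Pinyan Lu, and Chenhao Zhang.
\newblock Optimal budget-feasible mechanisms for additive valuations.
\newblock {\em ACM Trans. Econ. Comput.}, 8(4):21:1--21:15, 2020. arXiv:1902.04635.

\bibitem[HL26]{HL26}
Kai Han and Pinyan Lu.
\newblock Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time.
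\newblock arXiv:2612.47310, 2026.

\bibitem[MS20]{MS20}
Paul Milgrom and Ilya Segal.
\newblock Clock auctions and radio spectrum reallocation.
\newblock {\em J. Polit. Econ.}, 128(1):1--31, 2020.

\bibitem[Sin10]{S10}
Yaron Singer.
\newblock Budget feasible mechanisms.
\newblock In {\em FOCS}, pages 765--774, 2010.

\end{thebibliography}

\end{document}
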